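# Bounding the Privacy Loss of Heterogeneous Compositions Using a Single Averaged Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical privacy accountants handle $k$ identical mechanisms far more cheaply than $k$ different ones. We ask whether the second case can be reduced to the first by averaging, i.e., by repeatedly running one of the $k$ mechanisms chosen at random, and how many runs are then needed. We show that $\lceil c_*k\rceil$ runs, where $c_*=1.5422\ldots$, bound the tight $\delta(\varepsilon)$ of every heterogeneous composition up to an absolute constant factor, at the same $\varepsilon$. If the number of runs is Poisson distributed, mean $k$ is enough. Both thresholds are optimal up to a bounded number of runs, and no assumptions on the mechanisms are needed. It follows that the sum of the privacy loss distributions determines the worst-case privacy of a composition up to a constant factor. We also obtain new comparison inequalities for sums of independent random variables.

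## 1 Introduction

Composition in differential privacy (DP) (Dwork et al., 2006) is much easier to analyse when all the mechanisms are the same. The optimal guarantee for identical $(\varepsilon,\delta)$-DP mechanisms has a closed form (Kairouz et al., 2015), whereas for different parameters it is #P-complete to compute (Murtagh and Vadhan, 2018). Numerical methods based on the privacy loss distribution (PLD) (Sommer et al., 2019; Koskela et al., 2020) show a similar gap. The heterogeneous Fourier accountant of Koskela and Honkela (2021) computes one Fourier transform for each distinct mechanism. The running times of Gopi et al. (2021) and Ghazi et al. (2022) grow by a factor $k$ when the mechanisms differ.

This suggests averaging the PLDs before composing them. The average is the PLD of the mechanism that picks one of $\mathcal M_1,\dots,\mathcal M_k$ at random and runs it. *How many runs of this averaged mechanism are needed to account for one run of each $\mathcal M_i$?*

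For Rényi DP (Mironov, 2017), $k$ runs suffice by the inequality of arithmetic and geometric means. This does not compare the tight $(\varepsilon,\delta)$-guarantees. For those, the obvious argument waits until every mechanism has been drawn, which takes about $k\log k$ runs. The closest earlier result is by Kontorovich (2026). It concerns $\varepsilon=0$ and bounds the averaged composition by the heterogeneous one, whereas a privacy guarantee requires the opposite direction. We compare with other related results in Appendix A.

**Our Contribution.**

- We show that $\lceil c_*k\rceil$ runs of the averaged mechanism bound the whole privacy curve up to an absolute constant factor. A Poisson number of runs with mean $k$ does the same.
- We show that below either threshold the worst-case factor grows exponentially in the number of missing runs.
- We determine, up to a constant factor, the best guarantee that follows from the sum of the PLDs alone.
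- We compare sums of independent random variables with i.i.d. and compound Poisson sums, without shifting or rescaling the threshold.

The constant given by our proof is far too large for numerical use. Our results determine the number of runs and leave the best constant open.

## 2 Differential Privacy

We write $X\sim Y$ for neighbouring data sets. The choice of the neighbouring relation plays no role.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(Y)\in E)+\delta$ for all $X\sim Y$ and all measurable $E$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\pi_\mu(j)=e^{-\mu}\mu^j/j!$ and $\pi_\mu(V)=\sum_{j\in V}\pi_\mu(j)$.

## 3 Privacy Loss Distribution

**Definition 2.** Let $f_X$ and $f_Y$ be the densities of $\mathcal M(X)$ and $\mathcal M(Y)$. The PLD $\omega_{X/Y}$ is the law of $\log(f_X(t)/f_Y(t))\in(-\infty,\infty]$ for $t\sim\mathcal M(X)$.

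Every PLD satisfies
$$\int e^{-s}\,\omega(ds)\le 1. \tag{3.1}$$
This is the only property we use, and we call any probability measure on $(-\infty,\infty]$ that satisfies it a PLD.

Let $h(s)=(1-e^{-s})_+$. For independent mechanisms $\mathcal M_1,\dots,\mathcal M_k$ with PLDs $\omega_1,\dots,\omega_k$, set
$$\delta(\varepsilon)=\int h(s-\varepsilon)\,(\omega_1*\cdots*\omega_k)(ds). \tag{3.2}$$
The tight guarantee of the composition for the pair $X,Y$ is the larger of the values of (3.2) for the directions $X/Y$ and $Y/X$ (Sommer et al., 2019; Koskela and Honkela, 2021, Thm. 4). Our upper bounds hold for each direction, and hence also for the maximum.

For a random variable $Z$ and a bounded weight $g\ge0$ with $\mathbb E g>0$, the definition of $h$ gives
$$\mathbb E[g\,h(y+Z)]\ \ge\ \big(\mathbb E g-e^{-y}\,\mathbb E[ge^{-Z}]\big)_+=\mathbb E[g]\;h\Big(y+\log\frac{\mathbb E g}{\mathbb E[ge^{-Z}]}\Big). \tag{3.3}$$
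Taking $g=1$ and using (3.1), we see that adding a mechanism never decreases $\delta(\varepsilon)$.

## 4 Homogeneous Bounds for Heterogeneous Compositions

### 4.1 The Averaged Mechanism

**Definition 3.** The averaged mechanism draws $i$ uniformly from $\{1,\dots,k\}$ and releases $(i,\mathcal M_i(X))$. Its PLD is $\bar\omega=\frac1k\sum_i\omega_i$. The privacy curves for $n$ runs, and for a public Poisson number of runs with mean $\kappa$, are
$$\bar\delta_n(\varepsilon)=\int h(s-\varepsilon)\,\bar\omega^{*n}(ds),\qquad \delta^{\rm Poi}_\kappa(\varepsilon)=\sum_{n\ge0}\pi_\kappa(n)\,\bar\delta_n(\varepsilon).$$

Let $c_*=1.5422\ldots$ be the unique zero in $(1,\infty)$ of the increasing concave function
$$f(a)=\int_{a-1}^a\log x\,dx=a\log a-(a-1)\log(a-1)-1.$$
Comparing a sum with an integral gives, for $n\ge k$,
$$e^{kf(n/k)}\le\frac{n(n-1)\cdots(n-k+1)}{k^k}\le e^{kf((n+1)/k)}. \tag{4.1}$$

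### 4.2 Upper Bounds for $\delta(\varepsilon)$

The following is our main result. All proofs are given in the Appendix.

**Theorem 4.** *There is an absolute constant $C$ such that for all $k\ge1$, all PLDs $\omega_1,\dots,\omega_k$ and all $\varepsilon\in\mathbb R$,*
$$\delta(\varepsilon)\le C\,\bar\delta_{\lceil c_*k\rceil}(\varepsilon)\qquad\text{and}\qquad\delta(\varepsilon)\le C\,\delta^{\rm Poi}_k(\varepsilon).$$

Some factor $C>1$ is necessary. If one of $k\ge2$ mechanisms reveals the data and the others are constant, then $\delta(\varepsilon)=1$, but the averaged runs may miss the revealing mechanism.

A product of dominating pairs dominates the corresponding adaptive composition (Zhu et al., 2022). The theorem therefore also covers adaptive compositions whose dominating pairs are fixed in advance.

### 4.3 Optimality of the Number of Runs

**Theorem 5.** *For every $k$ there are $\varepsilon>0$ and subsampled randomised response mechanisms $\mathcal M_1,\dots,\mathcal M_k$, depending on a parameter $t$, such that for all $n\ge0$ and $\kappa>0$,*
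$$\lim_{t\to\infty}\frac{\bar\delta_n(\varepsilon)}{\delta(\varepsilon)}=\frac{n(n-1)\cdots(n-k+1)}{k^k},\qquad \lim_{t\to\infty}\frac{\delta^{\rm Poi}_\kappa(\varepsilon)}{\delta(\varepsilon)}=\Big(\frac\kappa k\Big)^k .$$
*The first limit is at most $e^{n+1-c_*k}$ when $n+1\le c_*k$. The second is at most $e^{\kappa-k}$.*

Thus $n(k)$ runs give a bound with a factor independent of $k$ if and only if $n(k)\ge c_*k-O(1)$. A Poisson number of runs does so if and only if its mean is at least $k-O(1)$. The natural choice $n=k$ can underestimate $\delta(\varepsilon)$ by the factor $k^k/k!$. This is exactly its worst case, since $k$ draws are all distinct with probability $k!/k^k$, so that
$$\bar\delta_k(\varepsilon)\ge \frac{k!}{k^k}\,\delta(\varepsilon). \tag{4.2}$$

## 5 Analysis

We match the large privacy losses of the heterogeneous composition exactly with losses of the averaged runs. We compare the small losses by exponential tilting, at the price of shifting $\varepsilon$ by a multiple of their maximal size $b$. The level $b$ is chosen by a stopping rule, at the point where two large losses from the same mechanism become likely. At that level the averaged runs contain enough spare losses to cancel the shift.

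We fix the constants
$$K=51,\qquad\Lambda=154,\qquad n_0=\Lambda+1+K,\qquad\ell_0=10^8.$$

### 5.1 Bounding the Small Losses

**Lemma 6.** *Let $\rho_1,\dots,\rho_\ell$ be finitely supported measures on $[-b,b]$ with masses $1-q_i\in[0,1]$, where $\sum_iq_i^2\le2(\Lambda+1)$. Put $w_i=q_i/2$. Let $B$ be the sum and $L$ the number of the points of a Poisson process with intensity $\sum_i(1-w_i)\rho_i$. Then for all $t\in\mathbb R$,*
$$(\rho_1*\cdots*\rho_\ell)\big([t,\infty)\big)\le C\,e^{-\sum_i(1-w_i)q_i}\;\mathbb P\big(B\ge t-Kb,\ L\le1.1(\ell+\ell_0)\big).$$

### 5.2 Cancelling the Shift

To control the number of runs, we condition on a Poisson count. We call a set of integers $V$ *admissible for $\mu\ge0$* if $V=\{0,\dots,v\}$ with $v\ge\mu$, or if $V=\{v\}$ with $\mu/3\le v\le\mu$.

**Lemma 7.** *Let $Z=\sum_jx_jN_j$ be a finite sum, where the $N_j$ are independent Poisson variables whose means $z_j$ satisfy $\sum_jz_je^{-x_j}\le\sum_jz_j$. Suppose some indices are marked, and that $|x_j|\ge b\ge0$ for these. Suppose their total mean $H$ satisfies $H\le\Lambda+1$, and also $H\ge\Lambda$ unless $b=0$. Let $|D|$ and $U$ be the sums of the marked and unmarked counts, and let $V$ be admissible for $\mu=\mathbb EU$. Then for all $y\in\mathbb R$,*
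$$h(y+Kb)\le C\;\mathbb E\big[h(y+Z)\,\mathbf 1\{|D|\le n_0\}\ \big|\ U\in V\big].$$

### 5.3 Matching the Large Losses

The next lemma combines Lemmas 6 and 7. It allows a weight $\varphi$ on the number of runs.

**Lemma 8.** *Let $\varphi\ge0$ be a function on the non-negative integers and let $\gamma>0$. Suppose that for all integers $0\le\ell\le k$ and $0\le L\le1.1(\ell+\ell_0)$, and all $0\le\mu\le k-7\ell/8$, there is a set $V$ admissible for $\mu$ such that*
$$\pi_\mu(V)\,\varphi(k-\ell+L+u+j)\ge\gamma\qquad\text{for all }u\in V,\ 0\le j\le n_0. \tag{5.1}$$
*Then for all PLDs with finite support in $\mathbb R$ and all $\varepsilon\in\mathbb R$,*
$$\delta(\varepsilon)\le\frac C\gamma\sum_{m\ge0}\pi_k(m)\,\varphi(m)\,\bar\delta_m(\varepsilon).$$

The two bounds of Theorem 4 correspond to the following two weights.

**Lemma 9.** *The hypothesis of Lemma 8 holds with an absolute constant $\gamma$ for $\varphi\equiv1$. For $k$ larger than an absolute constant and $n=\lceil c_*k\rceil$, it also holds with an absolute constant $\gamma$ for*
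$$\varphi(m)=\mathbf 1\{m\le n\}+\frac{\mathbf 1\{n-n_0\le m\le n\}}{\pi_k(n)}. \tag{5.2}$$

## 6 Applications

### 6.1 Accounting with the Sum of the PLDs

Let $\nu=\sum_i\omega_i$. The curve $\delta_k^{\rm Poi}$ is that of the compound Poisson law with intensity $\nu$, so it depends only on the restriction of $\nu$ to $\{s\ne0\}$. For finite losses this law has Fourier transform $\exp(\widehat\nu-k)$. Evaluating it requires one forward and one inverse transform, however many distinct mechanisms there are. Up to a constant factor, no better guarantee can be deduced from this sum.

**Corollary 10.** *Consider all compositions, of any length, whose PLDs sum to $\nu$ on $\{s\neq0\}$. For every $\varepsilon$, the supremum of their values (3.2) lies between $\delta_k^{\rm Poi}(\varepsilon)$ and $C\,\delta_k^{\rm Poi}(\varepsilon)$.*

The Poisson bound also shows that a linear number of extra runs is needed only when $\delta$ is exponentially small in $k$.

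**Corollary 11.** *If $0<\beta<1$ and $n\ge k+\sqrt{2k\log(1/\beta)}+\log(1/\beta)$, then $\delta(\varepsilon)\le C(\bar\delta_n(\varepsilon)+\beta)$ for all $\varepsilon$.*

### 6.2 Sums of Independent Random Variables

**Corollary 12.** *Let $S=\xi_1+\dots+\xi_k$ be a sum of independent real random variables. Let $T$ be a sum of i.i.d. samples from the average of their laws, where the number of samples is either $\lceil c_*k\rceil$ or an independent Poisson variable with mean $k$.*

1. *If $\xi_i\ge0$ for all $i$, then $\mathbb P(S>t)\le C\,\mathbb P(T>t)$ for all $t$.*
2. *If $\mathbb E\xi_i=0$ for all $i$, then $\mathbb Eg(S)\le C\,\mathbb Eg(T)$ for all convex $g:\mathbb R\to[0,\infty)$.*

## 7 Conclusions

We have shown that, up to a constant factor in $\delta$, one run of each of $k$ mechanisms costs at most $1.5422\ldots k$ runs of their average, or a Poisson number of runs with mean $k$. Neither number can be reduced by more than a constant. The main shortcoming of our bounds is the size of $C$. A small explicit value would give a practical heterogeneous accountant that uses two Fourier transforms. We also do not know whether the Poisson bound remains valid when the PLDs are chosen adaptively subject to a bound on their sum.

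## A Comparisons to Existing Bounds

**Homogenisation.** In our notation, Kontorovich (2026) proves $\bar\delta_k(0)\le6.7129\,\delta(0)$. Roos (2010) and Le Cam (1960) approximate a heterogeneous convolution by a power of the average and by a compound Poisson law, respectively. Their errors are additive and do not control small values of $\delta$. Pandey et al. (2025) obtain infinitely divisible PLDs as limits of compositions of nearly perfectly private mechanisms. Theorem 4 is multiplicative and non-asymptotic, and it holds for every $\varepsilon$ and for arbitrary mechanisms.

**Compound Poisson domination.** Let $T$ be the compound Poisson sum of Corollary 12. For non-negative summands, $\mathbb Eg(S)\le\mathbb Eg(T)$ for convex $g$ (Bühlmann et al., 1977). For centred summands, the same holds when $g$ and $g''$ are convex (Utev, 1985; see Pinelis, 2015, Thm. A). These classes exclude $\mathbf 1\{x>t\}$ and $(x-t)_+$, respectively, which are the shapes of $h$ at large and small scales. Such comparisons yield tail bounds in terms of the least log-concave majorant of the dominating tail (Bentkus, 2004; Pinelis, 2014). For general compound Poisson laws, that majorant can exceed the tail by an unbounded factor. Corollary 12 needs no majorant.

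**Techniques.** Splitting summands into large and small ones is classical (see Hitczenko and Montgomery-Smith, 2001). So is the refinement of the Chernoff bound by tilting and normal approximation (see Talagrand, 1995). To our knowledge, the stopping rule and the cancellation of the shift in Lemmas 7 and 8 are new.

## B Proofs for the Results of Section 4

### B.1 Theorem 4 of the Main Text

We use Lemmas 8 and 9, which are proved in Appendix C. Suppose first that the PLDs have finite support in $\mathbb R$. The weight $\varphi\equiv1$ gives the Poisson bound.

Let $n=\lceil c_*k\rceil\le2k$ and take $\varphi$ as in (5.2). For $1\le m\le n$ we have $\pi_k(m-1)/\pi_k(m)=m/k\le2$. Since $\bar\delta_m$ is non-decreasing in $m$,
$$\sum_m\pi_k(m)\varphi(m)\bar\delta_m(\varepsilon)\le\Big(1+\sum_{j=0}^{n_0}2^j\Big)\bar\delta_n(\varepsilon).$$
This proves the first bound for $k$ above an absolute constant. For the remaining $k$ it follows from (4.2).

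For a general PLD, round the loss up to the grid $\frac1m\mathbb Z$, clip it to $[-m,m]$ and add $\log(1+e^{-m})$. The result has finite support and satisfies (3.1). It converges pointwise to the original loss as $m\to\infty$. Since $h$ is bounded and continuous on $(-\infty,\infty]$, both bounds pass to the limit. ∎

### B.2 Theorem 5 of the Main Text

Choose $a_1,\dots,a_k\in[1,2]$ linearly independent over $\mathbb Q$, and let $A=\sum_ia_i$. With probability $e^{-ta_i}$, the mechanism $\mathcal M_i$ is *active* and runs randomised response with privacy loss $\pm a_i$. Otherwise it outputs a fixed symbol. The PLDs in the two directions coincide.

Only finitely many $m\in\mathbb Z_{\ge0}^k$ satisfy $m\cdot a\le A+1$. Hence there is $\eta\in(0,1)$ such that $|m\cdot a-A|\ge\eta$ for all $m\ne\mathbf 1=(1,\dots,1)$. Set $\varepsilon=A-\eta$.

Let $G(m)\in[0,1]$ be the value (3.2) for $m_i$ active runs of each $\mathcal M_i$. It does not depend on $t$. Moreover $G(\mathbf 1)>0$, and $G(m)=0$ whenever $m\cdot a\le\varepsilon$. In particular, $\delta(\varepsilon)=e^{-tA}G(\mathbf 1)$.

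In the averaged compositions, the vectors $m$ with $m\cdot a\ge A+\eta$ have total probability $O(e^{-t(A+\eta)})$, for fixed $n$ and $\kappa$. The vector $\mathbf 1$ has probability
$$(1+o(1))\,\frac{n(n-1)\cdots(n-k+1)}{k^k}\,e^{-tA}\qquad\text{or}\qquad(1+o(1))\Big(\frac\kappa k\Big)^ke^{-tA},$$
respectively. This gives the two limits.

Since $f$ is concave and $f'(c_*)=\log\frac{c_*}{c_*-1}>1$, we have $f(a)\le a-c_*$ for $a\le c_*$. The bound on the first limit now follows from (4.1), and is trivial for $n<k$. The bound on the second follows from $x\le e^{x-1}$. ∎

## C Proofs for the Results of Section 5

### C.1 Lemma 6 of the Main Text

We use the Berry–Esseen theorem with constant 1 (Shevtsova, 2010, gives 0.56). It states that the distribution function of a standardised sum of independent variables $\xi_i$ differs from the normal distribution function $\Phi$ by at most $\sum_i\mathbb E|\xi_i-\mathbb E\xi_i|^3/(\sum_i\operatorname{Var}\xi_i)^{3/2}$. Splitting into many i.i.d. pieces shows that for a compound Poisson variable with jumps in $[-1,1]$ and variance $\sigma^2$, the difference is at most $1/\sigma$.

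We may assume that $\ell\ge1$ and that the left-hand side of the lemma is positive. The case $b=0$ follows by letting $b\downarrow0$, so by scaling we take $b=1$.

**(Tilting)** Let $M=1.05(\ell+\ell_0)$ and $\psi(u)=u-1-\log u$. For $\lambda\ge0$, put
$$m_i=\int e^{\lambda x}\rho_i(dx),\qquad\theta=\min\Big\{1,\frac M{\sum_i(1-w_i)m_i}\Big\},\qquad\Psi=\sum_i\psi(\theta m_i).$$
Let $\mathbb P_\lambda$ be the law of the Poisson process with intensity $\theta e^{\lambda x}\sum_i(1-w_i)\rho_i(dx)$. Then
$$e^{-\sum_i(1-w_i)q_i}\,d\mathbb P=\exp\Big(\sum_i(1-w_i)(\theta m_i-1)\Big)\,\theta^{-L}e^{-\lambda B}\,d\mathbb P_\lambda .$$
For $0\le z\le2/3$ we have $\sup_{u>0}\{z(u-1)-\psi(u)\}=-z-\log(1-z)\le z^2$. Taking $z=4w_i/3$ gives
$$(1-w_i)(u-1)\ge\log u+\tfrac14\psi(u)-q_i^2 .$$

Let $G=\{|L-\mathbb E_\lambda L|\le M/21\}$. Since $\mathbb E_\lambda L\le M$, on $G$ we have $L\le1.1(\ell+\ell_0)$. If $\theta<1$, then $\mathbb E_\lambda L=M$, so $L\ge\ell$ on $G$. Thus $\theta^{\ell-L}\ge1$ on $G$ in all cases. The right-hand side of the lemma, without the factor $C$, is therefore at least
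$$c\,e^{\Psi/4}\prod_im_i\cdot\mathbb E_\lambda\big[e^{-\lambda B};\ B\ge t-51,\ G\big]. \tag{C.1}$$

**(Choice of $\lambda$)** If $\mathbb E_0B\ge t-27$, take $\lambda=0$. Otherwise choose $\lambda>0$ with $\mathbb E_\lambda B=t-27$. To see that this is possible, let $x^*$ be the largest atom of the $\rho_i$ and let $\lambda\to\infty$. If $x^*>0$, then $t\le\ell x^*$ and $\mathbb E_\lambda B\to Mx^*\ge t$. If $x^*\le0$, then $t\le0$ and $\mathbb E_\lambda B\to0$. In both cases continuity gives the required $\lambda$.

Let $\sigma^2=\operatorname{Var}_\lambda B\le M$. Put $R=24+1/\lambda$ if $\lambda>0$, and $R=\max\{24,\sigma\}$ if $\lambda=0$. The event $E=\{-24\le B-\mathbb E_\lambda B\le R\}$ satisfies
$$\mathbb P_\lambda(E)\ge\frac R{6\max\{R,\sigma\}}.$$
For $\sigma\le12$ this follows from Chebyshev's inequality. For $\sigma>12$ it follows from $\mathbb P_\lambda(E)\ge\Phi(R/\sigma)-\frac12-\frac2\sigma$ and $\Phi(x)-\frac12\ge\frac13\min\{1,x\}$.

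By Chebyshev's inequality, $\mathbb P_\lambda(G^c)\le441/M\le1/(12\sqrt M)$, which is at most half of the lower bound for $\mathbb P_\lambda(E)$. On $E$ we have $B\ge t-51$ and $\lambda B\le\lambda t-3\lambda+1$. Hence (C.1) is at least
$$c\,e^{3\lambda+\Psi/4}\,e^{-\lambda t}\prod_im_i\cdot\frac R{\max\{R,\sigma\}}. \tag{C.2}$$
If $\lambda=0$ we are done, since the left-hand side of the lemma is at most $\prod_im_i$.

**(Upper bound)** Let $\lambda>0$. Let $\xi_i$ be independent with laws $e^{\lambda x}\rho_i(dx)/m_i$, and let $\tau^2=\sum_i\operatorname{Var}\xi_i$. If $\tau>R$, the Berry–Esseen theorem shows that $\sum_i\xi_i$ lies in any given interval of length $R$ with probability at most $R/(\tau\sqrt{2\pi})+4/\tau\le R/\tau$. Summing over consecutive intervals and using $\lambda R\ge1$, we get for every $\tau$
$$(\rho_1*\cdots*\rho_\ell)\big([t,\infty)\big)\le2e^{-\lambda t}\prod_im_i\cdot\frac R{\max\{R,\tau\}} .$$
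Comparing with (C.2), it remains to show that
$$\sigma^2\le Ce^{5\lambda}\big(\tau^2+R^2(1+\Psi)\big), \tag{C.3}$$
as this implies $\max\{R,\sigma\}\le Ce^{3\lambda+\Psi/4}\max\{R,\tau\}$.

**(Variances)** Suppose $\theta<1$. Then $\sum_i\theta m_i\ge M\ge1.05\,\ell$. The tangent bound $\psi(u)\ge u/21-\log1.05$ gives $\Psi\ge M/1000\ge\sigma^2/1000$, and (C.3) follows.

Suppose $\theta=1$. Then $\sigma^2\le\sum_im_i\mathbb E\xi_i^2$. At most $8(\Lambda+1)$ indices have $q_i>1/2$, and each contributes at most $e^\lambda$. For the other indices, $e^{-\lambda}/2\le m_i\le e^\lambda$ and $\mathbb Ee^{-\lambda\xi_i}=(1-q_i)/m_i$. On $[-1,1]$, the derivative of $e^{-\lambda x}$ has absolute value between $\lambda e^{-\lambda}$ and $\lambda e^\lambda$. Thus
$$\lambda e^{-\lambda}|\mathbb E\xi_i|\le|e^{-\lambda\mathbb E\xi_i}-1|\le\frac{q_i+|m_i-1|}{m_i}+\lambda e^\lambda\sqrt{\operatorname{Var}\xi_i}.$$
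Using $(m-1)^2\le2\max\{1,m\}\,\psi(m)$, we obtain
$$m_i\,\mathbb E\xi_i^2\le3e^{5\lambda}\operatorname{Var}\xi_i+16\,e^{3\lambda}\lambda^{-2}\big(q_i^2+\psi(m_i)\big).$$
Summing over $i$ gives (C.3). ∎

### C.2 Lemma 7 of the Main Text

Split the marked indices into those with $x_j\ge0$ and those with $x_j<0$. For these two classes, let $N_\pm$, $P_\pm$ and $Q_\pm$ be the sums of $N_j$, $z_j$ and $z_je^{-x_j}$. Let $Q_0$ be the sum of $z_je^{-x_j}$ over the unmarked indices. Then
$$\Delta_+:=P_+-Q_+\ge0,\qquad\Delta_-:=Q_--P_-\ge bP_-,\qquad Q_0\le\mu+\Delta_+-\Delta_- .$$

Let $F(x)=\sum_{u\in V}x^u/u!$. For $\mu>0$, the derivative of $\log F$ is at least $1/3$ on $(0,\mu]$ and lies in $[0,1]$ on $[\mu,\infty)$. Indeed, for $V=\{v\}$ it equals $v/x$. For $V=\{0,\dots,v\}$ we have $F'=F-x^v/v!$, and $x^v/v!\le F/2$ when $x\le v$. It follows that
$$\log\frac{F(\mu)}{F(Q_0)}\ge\frac{\Delta_-}3-\Delta_+ .$$
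This also holds for $\mu=0$, where $Q_0=0$ and $\Delta_-\le\Delta_+$.

Consider a weight $g=\alpha(N_+)\,\mathbf 1\{N_-=0\}$, where $\alpha$ takes values in $[0,1]$ and vanishes above $n_0$. Put $\Gamma(x)=\sum_j\alpha(j)x^j/j!$. Conditionally on $U\in V$,
$$\mathbb Eg=e^{-H}\Gamma(P_+),\qquad\mathbb E[ge^{-Z}]=e^{-H}\Gamma(Q_+)\frac{F(Q_0)}{F(\mu)}.$$
By (3.3), it suffices to choose $\alpha$ so that $\Gamma(P_+)\ge c$ and
$$\log\frac{\Gamma(P_+)}{\Gamma(Q_+)}+\frac{\Delta_-}3-\Delta_+\ge Kb. \tag{C.4}$$

If $P_+\ge1/2$, take $\Gamma(x)=x^{n_0}/n_0!$. Let $a=\log(P_+/Q_+)\ge b$. Then $\Delta_+=P_+(1-e^{-a})\le(\Lambda+1)a$, so the left-hand side of (C.4) is at least $(n_0-\Lambda-1)a\ge Kb$.

If $P_+<1/2$, take $\Gamma(x)=\frac12+x$. As $(\log\Gamma)'\ge1$ on $[0,\frac12]$, the first term of (C.4) is at least $\Delta_+$. The left-hand side is therefore at least $bP_-/3\ge b(\Lambda-\frac12)/3\ge Kb$. ∎

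### C.3 Lemma 8 of the Main Text

List the atoms of $\omega_1,\dots,\omega_k$ as $j=1,\dots,j_{\max}$, keeping atoms of different $\omega_i$ separate. Atom $j$ has a *label* $i(j)$, a position $x_j$ and a mass $p_j$. Order the list so that $|x_1|\ge|x_2|\ge\cdots$.

We identify multisets of atoms with their vectors of multiplicities. For a multiset $d$ we write
$$|d|=\sum_jd_j,\qquad x_d=\sum_jd_jx_j,\qquad p^d=\prod_jp_j^{d_j},\qquad d!=\prod_jd_j!,$$
and $d|_r$ denotes its restriction to the atoms $j\le r$.

The heterogeneous composition draws one atom of each label. For the averaged runs, let $N_j$ be independent Poisson variables with means $p_j$. Then $|N|$ is Poisson with mean $k$, and given $|N|=m$, the sum $x_N$ has law $\bar\omega^{*m}$. We must therefore show that
$$\delta(\varepsilon)\le\frac C\gamma\,\mathbb E\big[h(x_N-\varepsilon)\,\varphi(|N|)\big]. \tag{C.5}$$

**(Stopping rule)** Let $q_i(r)$ be the total mass of the atoms $j\le r$ with label $i$. Given a multiset, let $I_r$ be the set of labels of its atoms $j\le r$, and put
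$$H_r=\sum_{i\in I_r}q_i(r)+\frac12\sum_{i\notin I_r}q_i(r)^2 .$$
We have $H_0=0$. Each step changes the term of only one label, so $0\le H_r-H_{r-1}\le1$. We say that the multiset *stops* at the first $r$ with $H_r\ge\Lambda$, or at $j_{\max}$ if there is none. Whether it stops at $r$ depends only on its restriction to the atoms $j\le r$.

A *pattern* is a pair $(r,J)$, where $J\subset\{1,\dots,r\}$ has distinct labels and stops at $r$. For a fixed pattern we use the following notation.

- $I$ is the set of labels in $J$, $\ell=k-|I|$ and $q_i=q_i(r)$.
- $\rho_i$ is the part of $\omega_i$ on the atoms $j>r$.
- $b=|x_r|$ if $r<j_{\max}$, and $b=0$ otherwise.
- $w_i=1$ for $i\in I$, $w_i=q_i/2$ for $i\notin I$, and $w^d=\prod_jw_{i(j)}^{d_j}$.

Then $H:=\sum_iw_iq_i=H_r$ is at most $\Lambda+1$, and it is at least $\Lambda$ unless $b=0$. Every outcome of the heterogeneous composition produces exactly one pattern. Hence
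$$\delta(\varepsilon)=\sum_{(r,J)}p^J\int h(x_J+s-\varepsilon)\,\big(\mathop{*}_{i\notin I}\rho_i\big)(ds). \tag{C.6}$$

**(One pattern)** Fix a pattern and put $y=x_J-\varepsilon$. We apply Lemma 6 to the measures $\rho_i$, $i\notin I$. Since $h(s)=\int_0^\infty e^{-u}\mathbf 1\{s\ge u\}\,du$, the integral in (C.6) is at most
$$C\,e^{-\sum_i(1-w_i)q_i}\,\mathbb E\big[h(y+B+Kb);\ L\le1.1(\ell+\ell_0)\big].$$

Take an independent Poisson process with means $z_j=w_{i(j)}p_j$, and let $Z$ be the sum of its points. Mark the atoms $j\le r$, and let $D$ be the multiset of marked points and $U$ the number of unmarked ones. By (3.1), the hypotheses of Lemma 7 hold. Moreover,
$$\mu=\sum_iw_i(1-q_i)\le|I|+\ell/8=k-7\ell/8 .$$
Condition on $(B,L)$, choose $V$ as in (5.1), and apply Lemma 7. The integral in (C.6) is then at most
$$\frac C\gamma\,e^{-\sum_i(1-w_i)q_i}\,\mathbb E\big[h(y+B+Z)\,\varphi(|J|+L+U+|D|);\ |D|\le n_0\big].$$

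The points counted by $L$ and $U$ together have the same law as the restriction of $N$ to the atoms $j>r$, and they are independent of $D$. For a multiset $d$ on the atoms $j\le r$ we have $(J+d)!\le2^{|d|}d!$, and so
$$p^Je^{-\sum_i(1-w_i)q_i}\,\mathbb P(D=d)=w^d\,e^{-\sum_iq_i}\frac{p^{J+d}}{d!}\le2^{|d|}\,w^d\,\mathbb P(N|_r=J+d).$$
Summing over $d$ and over the patterns gives
$$\delta(\varepsilon)\le\frac C\gamma\,\mathbb E\big[h(x_N-\varepsilon)\,\varphi(|N|)\,W(N)\big],\qquad W(N)=\sum_{(r,J,d)}w^d .$$
Here the last sum runs over the triples such that $(r,J)$ is a pattern, $|d|\le n_0$ and $N|_r=J+d$. The weights $w$ are those of the pattern.

**(Overcounting)** It remains to bound $W(N)$ by an absolute constant. Fix $N$ with at least one triple. A triple is determined by $d$, because $N-d$ stops at $r$ and $J=(N-d)|_r$.

Let $(r^*,J^*,d^*)$ be a triple with the largest $r$. For each atom $j\le r^*$ present in $N$, put $u_j=1$ if the label $i(j)$ occurs in $d^*$, and $u_j=q_{i(j)}(r^*)$ otherwise. There are at most $2n_0$ atoms of the first kind. Those of the second kind belong to $J^*$, so their $u_j$ sum to at most $\Lambda+1$.

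Now take any triple $(r,J,d)$ and any atom $j$ in $d$. If $i(j)\in I$, then $N|_{r^*}$ has at least two points with this label. Since $J^*$ has distinct labels, the label occurs in $d^*$, and $u_j=1$. If $i(j)\notin I$, then $w_{i(j)}\le q_{i(j)}(r^*)$. In both cases $w_{i(j)}\le u_j$. Therefore
$$W(N)\le\sum_{|d|\le n_0}\prod_ju_j^{d_j}\le\Big(1+\sum_ju_j\Big)^{n_0}\le(2n_0+\Lambda+2)^{n_0},$$
which proves (C.5). ∎

### C.4 Lemma 9 of the Main Text

A Poisson variable with integer mean has that integer as a median. Hence $\pi_\mu(\{0,\dots,v\})\ge1/2$ for integers $v\ge\mu$. This settles the case $\varphi\equiv1$.

For the weight (5.2), put
$$v=n-(k-\ell)-L-n_0,\qquad s=\lceil0.1\,\ell+1.1\,\ell_0\rceil+n_0,\qquad v_0=n-k-s .$$
Then $v\ge v_0$. For $k$ larger than an absolute constant, $k/3\le v_0\le0.55\,k$.

If $v\ge\mu$, take $V=\{0,\dots,v\}$. The arguments of $\varphi$ in (5.1) are at most $n$, so (5.1) holds with $\gamma=1/2$.

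If $v<\mu$, take $V=\{v\}$, which is admissible since $v\ge k/3\ge\mu/3$. The arguments of $\varphi$ lie in $[n-n_0,n]$, so we need to show that $\pi_\mu(v)\ge c\,\pi_k(n)$. Let $\mu_0=k-7\ell/8$. As $v_0\le v<\mu\le\mu_0$, we have $\pi_\mu(v)\ge\pi_\mu(v_0)\ge\pi_{\mu_0}(v_0)$. We write
$$\frac{\pi_{\mu_0}(v_0)}{\pi_k(n)}=\frac{\pi_{\mu_0}(v_0)}{\pi_k(v_0)}\cdot\frac{\pi_k(v_0)}{\pi_k(n-k)}\cdot\frac{\pi_k(n-k)}{\pi_k(n)} .$$

The first factor is $e^{\chi(\mu_0)}$, where $\chi(x)=k-x+v_0\log(x/k)$. The function $\chi$ is concave and $\chi(k)=0$. With $z=v_0/k\le0.55$,
$$\chi(v_0)=(k-v_0)\Big(1+\frac{z\log z}{1-z}\Big)\ge\frac{k-v_0}4 .$$
Hence $\chi(\mu_0)\ge(k-\mu_0)/4=7\ell/32$.

The second factor is $\prod_{j=v_0+1}^{n-k}(j/k)\ge3^{-s}$. The third is $n(n-1)\cdots(n-k+1)/k^k$, which is at least 1 by (4.1) because $n\ge c_*k$. Since $7/32>0.1\log3$, the product is bounded below by an absolute constant. ∎

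## D Proofs for the Results of Section 6

**Corollary 10.** The upper bound is Theorem 4. For the lower bound, replace each $\mathcal M_i$ by $r$ copies of the mechanism that runs $\mathcal M_i$ with probability $1/r$ and otherwise outputs a fixed new symbol. The sum of the PLDs is unchanged on $\{s\ne0\}$. As $r\to\infty$, the numbers of actual runs of the $\mathcal M_i$ converge in total variation to independent Poisson variables with mean 1. The privacy curves therefore converge to $\delta^{\rm Poi}_k$. ∎

**Corollary 11.** By monotonicity, $\delta_k^{\rm Poi}\le\bar\delta_n+\sum_{m>n}\pi_k(m)$. The last sum is at most $\beta$ by Bernstein's inequality for the Poisson distribution. ∎

**Corollary 12.** If $\xi_i\ge0$, then the law of $\lambda\xi_i$ is a PLD for every $\lambda>0$. Apply Theorem 4 with $\varepsilon=\lambda t$ and let $\lambda\to\infty$. Since $h(\lambda x)\to\mathbf 1\{x>0\}$, this gives the first claim.

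If $\xi_i$ is bounded and centred, then the law of $\lambda\xi_i+\log\mathbb Ee^{-\lambda\xi_i}=\lambda\xi_i+O(\lambda^2)$ is a PLD. Apply Theorem 4 with $\varepsilon=\lambda t$, divide by $\lambda$ and let $\lambda\to0$. Dominated convergence gives $\mathbb E(S-t)_+\le C\,\mathbb E(T-t)_+$. Approximation in $L^1$ removes the boundedness assumption, and replacing $\xi_i$ by $-\xi_i$ gives the same bound for $(t-x)_+$. Every non-negative convex function is a non-negative constant plus an integral of the functions $(x-t)_+$ and $(t-x)_+$ against positive measures. The second claim follows from Tonelli's theorem. ∎
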